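\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,tikz}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\Imc}{\mathcal I}
\newcommand{\Jmc}{\mathcal J}
\newcommand{\Lmc}{\mathcal L}
\newcommand{\oall}{O_{\mathrm{all}}}
\newcommand{\true}{\mathsf{true}}

\begin{document}

\title{A Short NP-Completeness Proof for Size-Restricted Fitting
in the Description~Logic~\ALC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short NP-Completeness Proof for Size-Restricted Fitting}
\institute{}
\maketitle

\begin{abstract}
Size-restricted fitting asks whether some concept of at most a given size
separates positive from negative examples. Funk, Jung, and Voellmer proved this
problem NP-complete for every syntactic fragment of \ALC{} that has a
quantifier, with hardness for one positive and one negative example over two
role names and one concept name. We give a short proof of the full statement.
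Our two examples are the same pointed graph, except that the concept name is
complemented on the elements without successors. As a result, one reduction
from SAT serves all fragments at once, and its correctness proof needs no
rewriting of concepts, no dualization, and no bisimulations.
\end{abstract}

\section{Introduction}

A description logic concept that holds at all positive examples and at no
negative one explains how the examples were labeled, and small explanations
tend to be both readable and predictive. \emph{Bounded fitting} finds a
smallest such concept by trying the size bounds $k=1,2,\ldots$ in
turn~\cite{CFJL23,FJV25}. Each round is an instance of the
\emph{size-restricted fitting problem}, which implementations hand to a SAT
solver.

Funk, Jung, and Voellmer~\cite{FJV25} justify this by showing that the problem
is NP-complete for \ALC{} and for each fragment obtained by dropping
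constructors, as long as $\exists$ or $\forall$ remains. Their lower bound is a
reduction from Hitting Set, and most of the work lies in recovering a hitting
set from an arbitrary fitting concept. The concept is put into negation normal
form and rewritten in four stages, which fix its outermost constructor and then
remove universal restrictions, disjunctions, and finally conjunctions and
negations. A further argument controls the size of the normal form, and a
duality lemma carries the result from $\exists$ to $\forall$. The same authors
later extended this reduction to inverse roles and number
restrictions~\cite{FJV26}.

Our contribution is a proof of the same theorem in which none of these steps
occurs. The idea is to use \emph{one graph with two complementary labelings} as
the two examples. Since the edges are the same, a concept can separate the
examples only by reaching an element whose label differs, and we choose $k$ so
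that getting there uses up the whole concept. Since the labelings are
complementary, it does not matter which quantifiers are used on the way. These
two observations are Claims~1 and~2 below, and they are the entire correctness
proof.

The other ingredients are known. Closest to our proof is the work of Martens and
Groote~\cite[Section~3]{MG23}, who show that minimizing the number of
modalities in a Hennessy--Milner formula that distinguishes two states is
NP-hard. We take from them the reduction from SAT with one deterministic
component per clause, and the idea of a size bound that leaves no room for
branching. Their alphabet grows with the number of variables and they do not
classify fragments. Moreover, their two states have different successors, and
they compare them by means of bounded bisimilarity, the Hennessy--Milner
theorem, and a lemma on traces. Clause automata over two letters appear in
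Eppstein's work on reset words~\cite{Epp90}; they are also used
in~\cite{FJV25}, following Cohen and Hirsh~\cite{CH94}, for fitting many
examples without a size bound. From~\cite{FJV25} we also keep the three-way
equivalence that treats many fragments together, and the use of unique
successors to make $\exists$ and $\forall$ agree. The only result we use
without proof is that SAT, the satisfiability problem for propositional
formulas in conjunctive normal form (CNF), is NP-hard~\cite{Cook71}.

\section{Preliminaries}

We use the definitions of~\cite{FJV25}. \emph{\ALC{} concepts} are generated by
\[
C,D ::= \top\mid\bot\mid B\mid\neg C\mid C\sqcap D\mid C\sqcup D\mid
\exists r.C\mid\forall r.C
\]
from concept names $B$ and role names $r$. For
$O\subseteq\oall=\{\neg,\sqcap,\sqcup,\exists,\forall\}$, the fragment
$\Lmc(O)$ consists of the concepts that use no constructor from
$\oall\setminus O$. The \emph{size} $\lVert C\rVert$ counts the nodes of the
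syntax tree of $C$, where $\exists r$ and $\forall r$ are single nodes. A
\emph{branch} of $C$ is a path from the root of this tree to a leaf.

An \emph{interpretation} $\Imc$ has a non-empty domain $\Delta^\Imc$, a set
$B^\Imc\subseteq\Delta^\Imc$ for each concept name $B$, and a set
$r^\Imc\subseteq\Delta^\Imc\times\Delta^\Imc$ of \emph{$r$-edges} for each role
name $r$. If $(d,e)\in r^\Imc$, then $e$ is an \emph{$r$-successor} of $d$. The
set $C^\Imc$ of elements at which $C$ holds is defined by reading
$\top,\bot,\neg,\sqcap,\sqcup$ as domain, empty set, complement, intersection,
and union, and by letting $\exists r.C$ (resp., $\forall r.C$) hold at $d$ if
$C$ holds at some (resp., every) $r$-successor of $d$.

An \emph{example} is a pair $(\Imc,a)$ with $a\in\Delta^\Imc$, where the domain
is finite and only finitely many names are interpreted as non-empty. It is
\emph{over} any set that contains these names. A concept $C$ \emph{fits} sets
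$P,N$ of examples if $a\in C^\Imc$ for all $(\Imc,a)\in P$ and
$b\notin C^\Jmc$ for all $(\Jmc,b)\in N$.

\begin{center}
\begin{tabular}{r@{\ \ }l}
\multicolumn{2}{l}{\textbf{Problem:}
\textsc{Size-Restricted Fitting for} $\Lmc(O)$}\\\hline
\textsl{Given:} & Finite sets $P,N$ of examples and a number $k$ in unary\\
\textsl{Question:} & Does some $C\in\Lmc(O)$ with $\lVert C\rVert\le k$ fit
$P,N$?
\end{tabular}
\end{center}

\section{Complexity of Size-Restricted Fitting}

We prove Theorem~1 of~\cite{FJV25}, including the restrictions on the input
stated in Proposition~1 of that paper.

\begin{theorem}\label{thm:main}
Let $O\subseteq\oall$ contain $\exists$ or $\forall$. Then size-restricted
fitting for $\Lmc(O)$ is NP-complete. It remains NP-hard when $|P|=|N|=1$ and
both examples are over two fixed role names and one fixed concept name.
\end{theorem}

For the upper bound, guess an $\Lmc(O)$ concept with at most $k$ nodes and
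evaluate it bottom-up in each example. Names that do not occur in the input are
empty in all examples, so the guess needs at most one such concept name and one
such role name. As $k$ is unary, this takes polynomial time. The lower bound
follows from the next proposition with $k=n+2$, because $\Lmc(O)$ contains
$\Lmc(\{\exists\})$ or $\Lmc(\{\forall\})$ and is contained in \ALC.

\begin{proposition}\label{prop:main}
From a CNF formula $\varphi$ with variables $x_1,\ldots,x_n$, one can compute
in polynomial time $P=\{(\Imc,a)\}$ and $N=\{(\Jmc,a)\}$ over $\{A,r_0,r_1\}$
for which the following are equivalent:
\begin{enumerate}
\item[(i)] $\varphi$ is satisfiable;
\item[(ii)] both $\Lmc(\{\exists\})$ and $\Lmc(\{\forall\})$ contain a concept
of size $n+2$ that fits $P,N$;
\item[(iii)] some \ALC{} concept of size at most $n+2$ fits $P,N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $R$ consist of the clauses of $\varphi$ and the constant formula $\true$.
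The interpretations $\Imc$ and $\Jmc$ have the same domain and the same edges.
The domain consists of $a$ and all pairs $(K,i)$ with \emph{row} $K\in R$ and
\emph{column} $i\in\{0,\ldots,n\}$. For all $K\in R$, $i\in\{1,\ldots,n\}$, and
$v\in\{0,1\}$, there is
\begin{itemize}
\item an $r_0$-edge from $a$ to $(K,0)$, and
\item one $r_v$-edge from $(K,i-1)$, which leads to $(\true,i)$ if setting
$x_i=v$ makes a literal of $K$ true, and to $(K,i)$ otherwise.
\end{itemize}
The two interpretations differ only in the concept name $A$, which marks
complementary parts of column $n$ (see Figure~\ref{fig:reduction}):
\[
A^\Imc=\{(\true,n)\},\qquad A^\Jmc=\{(K,n)\mid K\in R,\ K\ne\true\}.
\]
This can be computed in polynomial time. A \emph{chain} for an assignment
$w=w_1\cdots w_n\in\{0,1\}^n$ is a concept of the form
\[
Q_0r_0.\,Q_1r_{w_1}.\,\cdots\,Q_nr_{w_n}.\,A
\qquad\text{with }Q_0,\ldots,Q_n\in\{\exists,\forall\}.
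\]
Every chain has size $n+2$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=2.6cm,y=1.4cm,>=latex,font=\small]
\node (a)  at (-0.8,0) {$a$};
\node (p0) at (0,1)  {$(K_1,0)$};
\node (p1) at (1,1)  {$(K_1,1)$};
\node (p2) at (2,1)  {$(K_1,2)$};
\node (t0) at (0,0)  {$(\true,0)$};
\node (t1) at (1,0)  {$(\true,1)$};
\node (t2) at (2,0)  {$(\true,2)$};
\node (q0) at (0,-1) {$(K_2,0)$};
\node (q1) at (1,-1) {$(K_2,1)$};
\node (q2) at (2,-1) {$(K_2,2)$};
\node[right] at (2.35,1)  {$A$ in $\Jmc$ only};
\node[right] at (2.35,0)  {$A$ in $\Imc$ only};
\node[right] at (2.35,-1) {$A$ in $\Jmc$ only};
\draw[->] (a)  -- node[above left]  {$r_0$} (p0);
\draw[->] (a)  -- node[above]       {$r_0$} (t0);
\draw[->] (a)  -- node[below left]  {$r_0$} (q0);
\draw[->] (p0) -- node[above]       {$r_0$} (p1);
\draw[->] (p0) -- node[above right] {$r_1$} (t1);
\draw[->] (p1) -- node[above]       {$r_0$} (p2);
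\draw[->] (p1) -- node[above right] {$r_1$} (t2);
\draw[->] (t0) -- node[above]       {$r_0,r_1$} (t1);
\draw[->] (t1) -- node[above]       {$r_0,r_1$} (t2);
\draw[->] (q0) -- node[below right] {$r_0$} (t1);
\draw[->] (q0) -- node[below]       {$r_1$} (q1);
\draw[->] (q1) -- node[below]       {$r_0,r_1$} (q2);
\end{tikzpicture}
\caption{Both examples for the clauses $K_1=x_1\vee x_2$ and $K_2=\neg x_1$.
The satisfying assignment $01$ yields the fitting chains
$\exists r_0.\exists r_0.\exists r_1.A$ and
$\forall r_0.\forall r_0.\forall r_1.A$.}
\label{fig:reduction}
\end{figure}

\medskip\noindent\textit{Claim 1.}
Every \ALC{} concept $C$ of size at most $n+2$ that fits $P,N$ is a chain.

\smallskip\noindent\textit{Proof of Claim 1.}
Say that a concept $E$ \emph{differs at} $d$ if $d$ lies in exactly one of
$E^\Imc$ and $E^\Jmc$. We have three facts.
\begin{itemize}
\item If a negation, conjunction, or disjunction differs at $d$, then so does
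one of its operands.
\item If $\exists r.E$ or $\forall r.E$ differs at $d$, then $E$ differs at an
$r$-successor of $d$, because $d$ has the same $r$-successors in $\Imc$ and
$\Jmc$.
\item Among $\top$, $\bot$, and the concept names, only $A$ differs anywhere,
and it does so only in column $n$.
\end{itemize}
Since $C$ fits, it differs at $a$. Descend in the syntax tree of $C$ by the
first two facts, following one edge of the graph at each quantifier, until a
leaf is reached. By the third fact, this leaf is $A$ and the edges followed
lead from $a$ to column~$n$. Every such path is labeled
$r_0r_{w_1}\cdots r_{w_n}$ for some $w\in\{0,1\}^n$. So a branch of $C$
contains $n+1$ quantifiers with these role names, in this order, and ends
in~$A$. These are already $n+2$ nodes. Hence $C$ has no other node and is a
chain for~$w$.\hfill$\dashv$

\medskip\noindent\textit{Claim 2.}
A chain for $w$ fits $P,N$ if and only if $w\models\varphi$.

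\smallskip\noindent\textit{Proof of Claim 2.}
Write the chain as $C=Q_0r_0.D$. For $v\in\{0,1\}$, each element of columns
$0,\ldots,n-1$ has exactly one $r_v$-successor, so $\exists r_v$ and
$\forall r_v$ mean the same there. Thus, in either interpretation, $D$ holds at
$(K,0)$ if and only if $A$ holds at the end of the unique path from $(K,0)$
labeled $r_{w_1}\cdots r_{w_n}$. By the definition of the edges, this path ends
in $(\true,n)$ if $w\models K$, and in $(K,n)\neq(\true,n)$ otherwise.
Therefore, for all $K\in R$,
\[
(K,0)\in D^\Imc\quad\Leftrightarrow\quad w\models K
\quad\Leftrightarrow\quad (K,0)\notin D^\Jmc.
\]
The elements $(K,0)$ are exactly the $r_0$-successors of $a$, which gives the
following.
\begin{itemize}
\item If $Q_0=\exists$, then $(\true,0)$ witnesses $a\in C^\Imc$, and
$a\notin C^\Jmc$ if and only if $w\models K$ for all $K\in R$.
\item If $Q_0=\forall$, then $(\true,0)$ witnesses $a\notin C^\Jmc$, and
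$a\in C^\Imc$ if and only if $w\models K$ for all $K\in R$.
\end{itemize}
In both cases, $C$ fits if and only if $w\models\varphi$.\hfill$\dashv$

\medskip
For (i)$\Rightarrow$(ii), apply Claim~2 to the purely existential and the
purely universal chain for a satisfying assignment. The implication
(ii)$\Rightarrow$(iii) holds because both fragments are part of \ALC. For
(iii)$\Rightarrow$(i), the fitting concept is a chain for some $w$ by Claim~1,
and $w\models\varphi$ by Claim~2.\qed
\end{proof}

\section{Conclusion and Future Work}

One pair of examples, differing only in their labels, shows size-restricted
fitting to be NP-hard for all fragments of \ALC{} with a quantifier. The number
of role names in Theorem~\ref{thm:main} cannot be lowered unless
$\mathrm{P}=\mathrm{NP}$: over a single role name $r$, the only candidates in
$\Lmc(\{\exists\})$ that need testing are the polynomially many concepts
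$\exists r.\cdots\exists r.B$ of size at most $k$, where $B$ is $\top$, $\bot$,
or a concept name from the input.

Our reduction does not cover number restrictions, which can count at $a$ how
many clauses an assignment satisfies. We leave open whether the lower bound
of~\cite{FJV26} for that larger language has an equally short proof.

\end{document}
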